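\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vfi}{\varphi}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\title{Optimal worst-case decay for an elastic string\\ with a sector-bounded pointwise damper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A string with fixed ends is damped at one irrational point $\xi$. The ratio of the damping force to the velocity is only required to stay between two positive constants, so the feedback may be nonlinear, non-monotone and discontinuous in time. For every such $\xi$ and every positive Sobolev regularity of the data, we determine up to constants the largest energy that can remain at time $t$. The answer is an explicit series in the continued fraction of $\xi$. For data more than half a derivative above the energy space, the same rate holds pointwise for the energy density. In particular, the logarithmic decay proved by Hassine for a constant linear gain extends to the whole class, and his condition on $\xi$ is necessary for this. For badly approximable $\xi$ and $H^2\times H^1$ data the worst-case rate is $(\ln t)/t$, against $1/t$ for a constant gain. The proof rests on a total variation estimate for products of averaging operators on $\Z$.
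\end{abstract}

\section{Introduction}
The work on strings with concentrated dampers that is closest to ours falls into two groups.
\begin{enumerate}
\item For a linear damper of constant gain inside a string with fixed ends, the decay is never uniform in the energy space. Its rate for regular data depends on the arithmetic of the damper's position~\cite{Tuc,JTZ,BS,H,CPSST}; see also~\cite{AHT,RS} for related models.
\item For time-dependent or nonlinear dampers, decay estimates are known in configurations where a constant linear gain gives exponential stability~\cite{CMS,CMM,Ni}.
\end{enumerate}
This paper treats feedback laws of the second kind in the configuration of the first. Given an irrational $\xi\in(0,1)$, we study
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\ddot u(x,t)-u''(x,t)=0,& x\in(0,\xi)\cup(\xi,1),\ t>0,\\
u(\xi^-,t)=u(\xi^+,t),\quad u(0,t)=u(1,t)=0,&t>0,\\
u'(\xi^+,t)-u'(\xi^-,t)=g(t,\dot u(\xi,t)),&t>0,\\
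u(\cdot,0)=u^0,\quad\dot u(\cdot,0)=u^1.&
\end{array}\right.
\end{equation}
Primes and dots denote derivatives in $x$ and $t$. The Borel function $g$ satisfies, for some $0<a<b$, the sector condition
\begin{equation}\label{sector}
g(t,0)=0,\qquad av^2\le v\,g(t,v)\le bv^2\qquad(t\ge0,\ v\in\R).
\end{equation}
A solution is a real function $u\in C([0,\infty);H^1_0(0,1))\cap C^1([0,\infty);L^2(0,1))$. The traces in the third line of~\eqref{sys} exist in $L^2_{\rm loc}$ by d'Alembert's formula, and that line is required for almost every $t$. Solutions need not be unique, and our estimates apply to all of them. The energy
\[
\E(t)=\frac12\int_0^1\big(|\dot u(x,t)|^2+|u'(x,t)|^2\big)\,\ud x
\]
satisfies $\dot\E(t)=-\dot u(\xi,t)\,g(t,\dot u(\xi,t))\le0$.

When $g(t,v)=v$, the system is governed on $X=H^1_0(0,1)\times L^2(0,1)$ by the operator $\A(u,v)=(v,u'')$ with domain
\[
\D(\A)=\big\{(u,v)\in H^1_0\times H^1_0:\ u\in H^2((0,\xi)\cup(\xi,1)),\ u'(\xi^+)-u'(\xi^-)=v(\xi)\big\}.
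\]
For this law Hassine~\cite[Theorem 1.1]{H} obtained
\begin{equation}\label{hassine}
\E(t)\le\frac{C}{(\ln(2+t))^{2n}}\|(u^0,u^1)\|^2_{\D(\A^n)}
\end{equation}
for irrational $\xi\in\M$. Here $\M$ is the set of $\xi$ such that, for some $K_1,K_2>0$,
\begin{equation}\label{M}
\sin^2\mu+\sin^2(\xi\mu)\sin^2((1-\xi)\mu)\ge K_2\e^{-K_1\mu}\quad\text{for all large }\mu.
\end{equation}
Polynomial rates for the same law go back to Tucsnak~\cite{Tuc} and Jaffard, Tucsnak and Zuazua~\cite{JTZ}. Essentially sharp ones are given by Chill, Paunonen, Seifert, Stahn and Tomilov~\cite{CPSST}. For instance, if $\xi$ is badly approximable, the optimal energy rate on $\D(\A)$ is $1/t$, and the semigroup property then gives $t^{-n}$ on $\D(\A^n)$.

These results rely on the resolvent, or on the fact that a higher order energy stays bounded. A bound of the latter kind persists for monotone autonomous nonlinear damping; see~\cite{ABM,PS} for non-uniform decay in such settings. Under~\eqref{sector} neither tool is available, since a measurable gain destroys the regularity of the solution at once. Nicaise~\cite[Section 5.2.3]{Ni} does consider a nonautonomous nonlinear point damper, but with a monotone law, a $C^1$ gain and one Neumann end, by a method that starts from exponential stability.

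To state our results, let $1=q_0<q_1<\cdots$ be the distinct denominators of the convergents of $\xi$. For $s>0$ and $t\ge1$ put
\begin{equation}\label{psi}
\psi_s(t)=\sum_{k\ge0}\frac1{q_k^{2s}}\min\Big(1,\frac{q_{k+1}^2}{t}\Big).
\end{equation}
This function tends to zero as $t\to\infty$. Let $X_s$ be the space of data $u^j=\sum_{m\ge1}u^j_m\sin(m\pi x)$, $j=0,1$, with
\[
\|(u^0,u^1)\|_{X_s}^2=\sum_{m\ge1}m^{2s}\big(\pi^2m^2|u^0_m|^2+|u^1_m|^2\big)<\infty.
\]
Thus $X_1=(H^2\cap H^1_0)\times H^1_0$. Throughout, $Y$ denotes $X_s$ or, when $s$ is an integer, either one of $X_s$ and $\D(\A^s)$.

\begin{thm}\label{main}
Let $\xi\in(0,1)$ be irrational, $0<a<b$ and $s>0$. There are $C,c>0$, depending only on $\xi,a,b,s$, with the following properties.
\begin{itemize}
\item[i)] For every $g$ satisfying~\eqref{sector}, every solution of~\eqref{sys} with data in $Y$ satisfies
\[
\E(t)\le C\psi_s(t)\|(u^0,u^1)\|_Y^2,\qquad t\ge1.
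\]
\item[ii)] If $s>1/2$, these solutions also satisfy
\[
\|\dot u(\cdot,t)\|^2_{L^\infty}+\|u'(\cdot,t)\|^2_{L^\infty}\le C\psi_s(t)\|(u^0,u^1)\|_Y^2,\qquad t\ge1.
\]
\item[iii)] For every $T\ge1$ there are a $C^\infty$ gain $\gamma:[0,\infty)\to[a,b]$ and nonzero data in $Y$, both depending on $T$, such that the solution for $g(t,v)=\gamma(t)v$ satisfies
\[
\E(T)\ge c\,\psi_s(T)\|(u^0,u^1)\|_Y^2.
\]
\end{itemize}
\end{thm}

Let $\Psi(t)$ be the supremum of $\E(t)$ over all laws~\eqref{sector} and all solutions with data in the unit ball of $Y$. The theorem gives $\Psi\asymp\psi_s$, meaning that the ratio stays between two positive constants.

\begin{cor}\label{cor}
Under the assumptions of Theorem~\ref{main}, the following hold as $t\to\infty$.
\begin{itemize}
\item[i)] $\Psi(t)=O((\ln t)^{-2s})$ if and only if $\xi\in\M$, and this is equivalent to $\ln q_{k+1}=O(q_k)$.
\item[ii)] If $\xi$ is badly approximable, then $\Psi(t)\asymp t^{-s}$ for $s<1$, $\Psi(t)\asymp(\ln t)/t$ for $s=1$, and $\Psi(t)\asymp1/t$ for $s>1$.
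\item[iii)] One always has $\Psi(t)\ge c/t$, and $\Psi(t)\asymp1/t$ if and only if $\sum_kq_k^{-2s}q_{k+1}^2<\infty$. For $s>1$ this holds for almost every $\xi$ and for every algebraic irrational $\xi$.
\end{itemize}
\end{cor}

So~\eqref{hassine} holds, for the same positions and data, under every law~\eqref{sector}, and with the energy replaced by the supremum of the energy density. The known polynomial rates are less robust. For badly approximable $\xi$, smooth variations of the gain in an arbitrarily narrow interval cost exactly one logarithm on $\D(\A)$, and further regularity does not improve the worst case beyond $1/t$.

The logarithmic rate also survives when the law degenerates like a power at the origin and saturates at infinity, provided the gain does not exceed $2$. We make no optimality claim for this second result.

\begin{thm}\label{degenerate}
Let $\xi\in(0,1)$ be irrational, $s>0$, $p\ge1$ and $a>0$. In place of~\eqref{sector}, assume
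\[
g(t,0)=0,\qquad a\min(|v|^{p+1},|v|)\le v\,g(t,v)\le2v^2.
\]
Put $M_K^2=\sum_{k<K}q_k^{-2s}q_{k+1}^2$. Every solution with $\|(u^0,u^1)\|_Y\le1$ satisfies
\[
\E(t)\le C\inf_{K\ge1}\Big(q_K^{-2s}+\big(M_K^{p+1}/t\big)^{1/p}\Big),\qquad t\ge1,
\]
with $C=C(\xi,a,p,s)$. In particular, $\E(t)\le C(\ln(2+t))^{-2s}$ if $\xi\in\M$.
\end{thm}

As a substitute for the higher order energy we use the supremum of a potential $h$, which adds up the forces exerted by the damper at times congruent modulo $2$. For gains at most $2$ it obeys a maximum principle. For larger gains that principle fails, and the main step is to show that $h$ is bounded nevertheless.

Several ingredients are borrowed. The reduction of a string to difference equations is classical, and is used for time-dependent and nonlinear boundary damping in~\cite{CMS,CMM}. Reading a nonlinear law as a time-dependent linear gain is also standard, see~\cite{CMP}. The equation for $h$ is a discrete telegraph equation, like that of~\cite{BG} but with a variable coefficient. The equation over a circle rotation which defines its initial value also occurs in the work of Ammari and Sini~\cite{AS} on point controls. Lemma~\ref{nash} uses Nash's method~\cite{Na}. The functional in Lemma~\ref{sort} is a quadratic variant of the inversion count used for voter model interfaces~\cite{SS}.

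Section~\ref{s2} contains the total variation estimate. In Section~\ref{s3} we deduce parts i) and ii) of Theorem~\ref{main}, and we prove Theorem~\ref{degenerate}. Section~\ref{s4} proves part iii). The Appendix discusses the rate~\eqref{psi} and condition~\eqref{M}, and proves Corollary~\ref{cor}.

\section{Total variation estimate}\label{s2}
For $f:\Z\to\R$ write $\nabla f(x)=f(x)-f(x-1)$ and $\nabla_+f(x)=f(x+1)-f(x)$, and let $\|f\|_p$ be the $\ell^p$ norm. Fix an integer $N\ge2$ and $\kappa\in(0,1/2)$. In this section constants depend only on $N$ and $\kappa$. A family of functions $(\theta_n)_{n\in\Z}$ on $\Z$ is called admissible if
\begin{itemize}
\item[i)] $\theta_n(x)\in\{0\}\cup[\kappa,1-\kappa]$ for all $n,x$;
\item[ii)] $\theta_n(x)\theta_n(x+1)=0$ for all $n,x$;
\item[iii)] for each $x$, any $N$ consecutive values of $n$ include one with $\theta_n(x)>0$.
\end{itemize}
Admissibility is preserved by translations in $x$ and $n$ and by reversing $n$. Define
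\[
P_nf=f+\nabla_+(\theta_n\nabla f),\qquad U_{n,m}=P_n\cdots P_{m+1},\qquad U_n=U_{n,0}.
\]
Call the pair $\{x-1,x\}$ active at step $n$ if $\theta=\theta_n(x)>0$. Active pairs are disjoint. The operator $P_n$ acts on each of them by the matrix $\left(\begin{smallmatrix}1-\theta&\theta\\ \theta&1-\theta\end{smallmatrix}\right)$ and leaves the other values unchanged. It therefore preserves positivity, constants and sums.

\begin{thm}\label{tv}
For every admissible family and every $n\ge1$,
\begin{align}
\|\nabla U_nf\|_1&\le C\|\nabla f\|_1&&\text{if $\nabla f$ has finite support},\label{tv1}\\
\|\nabla U_nf\|_1&\le Cn^{-1/2}\|f\|_1&&\text{if $f$ has finite support}.\label{tv2}
\end{align}
\end{thm}

A step with $\theta>1/2$ reverses the order of two values and can increase the total variation. We will show that the increase is summable over dyadic time scales. For $\nu\in\{0,1\}$ put $\rho(x)=(1+x^2)^\nu$ and $|f|_\nu^2=\sum_x\rho(x)f(x)^2$.

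\begin{lem}\label{energy}
Suppose $f_0$ and $\nabla\zeta$ have finite support, and let $f_j=U_j(f_0+\zeta)-\zeta$. For $0\le m\le n$ and $\nu\in\{0,1\}$,
\begin{equation}\label{en}
|f_n|_\nu^2+\sum_{j=m}^n|\nabla f_j|_\nu^2\le C\Big(|f_m|_\nu^2+(n-m+1)|\nabla\zeta|_\nu^2+\nu\sum_{j=m}^{n+N}\|f_j\|_2^2\Big).
\end{equation}
If $\zeta=0$, then also $\|f_{j+N}\|_2^2\le\|f_j\|_2^2-c\|\nabla f_j\|_2^2$.
\end{lem}
\begin{proof}
Let $\{x-1,x\}$ be active at step $j+1$. Write the two values of $f_j$ on it as $\mu-d/2$ and $\mu+d/2$, and put $z=\nabla\zeta(x)$. The step preserves $\mu$ and replaces $d$ by $\tilde d=(1-2\theta)d-2\theta z$. Since $|1-2\theta|\le1-2\kappa$, we have $\tilde d^2-d^2\le-cd^2+Cz^2$. The pair contributes
\[
(\rho(x-1)+\rho(x))(\mu^2+d^2/4)+\nabla\rho(x)\,\mu d
\]
to $|f_j|^2_\nu$. Now $\rho(x-1)\asymp\rho(x)$ and $|\nabla\rho|^2\le C\nu\rho$. By Young's inequality, the change in this contribution is at most $-c\rho(x)d^2+C\rho(x)z^2+C\nu\mu^2$. Let $D_j$ be the sum of $\rho(x)d^2$ over the active pairs. We obtain
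\begin{equation}\label{one}
|f_{j+1}|_\nu^2+cD_j\le|f_j|_\nu^2+C|\nabla\zeta|_\nu^2+C\nu\|f_j\|_2^2,
\end{equation}
and also $|f_{j+1}-f_j|_\nu^2\le C(D_j+|\nabla\zeta|_\nu^2)$.

For each $x$ there is $i\in[j,j+N-1]$ with $\theta_{i+1}(x)>0$, and
\[
|\nabla f_j(x)|\le|\nabla f_i(x)|+\sum_{l=j}^{j+N-1}|\nabla(f_{l+1}-f_l)(x)|.
\]
Hence $|\nabla f_j|_\nu^2\le C(D_j+\dots+D_{j+N-1}+|\nabla\zeta|^2_\nu)$. Both assertions follow by summing~\eqref{one}.
\end{proof}

\begin{lem}\label{nash}
Let $p_j=U_j\mathbf 1_{\{0\}}$. For each $n\ge1$ there is $j\le n$ with $\|\nabla p_j\|_1\le Cn^{-1/2}$.
\end{lem}
\begin{proof}
The bounds $\|f\|_2^2\le\|f\|_1\|f\|_\infty$ and $\|f\|_\infty^2\le2\|f\|_2\|\nabla f\|_2$ give Nash's inequality $\|f\|_2^6\le4\|f\|_1^4\|\nabla f\|_2^2$. Since $\|p_j\|_1=1$, Lemma~\ref{energy} shows that $z_j=\|p_j\|_2^2\le1$ satisfies $z_{j+N}\le z_j-cz_j^3$. Thus $z_{j+N}^{-2}\ge z_j^{-2}+2c$, and $z_j\le C(1+j)^{-1/2}$.

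Apply~\eqref{en} first with $\nu=0$, $m=\lceil n/2\rceil$, and then with $\nu=1$, $m=0$. This gives
\[
\sum_{n/2\le j\le n}\ \sum_x(n+x^2)|\nabla p_j(x)|^2\le Cn^{1/2}.
\]
For some $j$ the inner sum is at most $Cn^{-1/2}$. Since $\sum_x(n+x^2)^{-1}\le Cn^{-1/2}$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lem}\label{sort}
Let $Z_0=\mathbf 1_{\{x\ge0\}}$ and $Z_n=U_nZ_0$. For each $n\ge1$ there is a nondecreasing function $Z^*$, equal to $Z_0$ outside a finite set, with $\|Z_n-Z^*\|_1\le Cn^{7/16}$.
\end{lem}
\begin{proof}
Put $L=\sqrt n$, $\zeta(x)=\min(1,\max(0,1+x/L))$ and $f_j=Z_j-\zeta$. Then $|f_0|_\nu^2\le CL^{1+2\nu}$ and $|\nabla\zeta|_\nu^2\le CL^{2\nu-1}$. Estimate~\eqref{en} with $\nu=0$ gives
\begin{equation}\label{diss}
\max_{0\le j\le n+N}\|f_j\|_2^2+\sum_{j=0}^n\|\nabla Z_j\|_2^2\le CL.
\end{equation}
With $\nu=1$ it then gives $|f_n|_1^2\le CL^3$. So for every integer $R\ge L$,
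\begin{equation}\label{tail}
\sum_{|x|>R}|Z_n(x)-Z_0(x)|\le CL^{3/2}R^{-1/2}.
\end{equation}

Each $Z_j$ takes values in $[0,1]$ and equals $Z_0$ outside a finite set. For such a function $Z$, consider the finite sum
\[
I(Z)=\sum_{x<y}(Z(x)-Z(y))_+^2.
\]
Update one active pair $\{x-1,x\}$. Any third site lies on the same side of both points of the pair. The two terms joining it to the pair therefore add up to $F(Z(x-1))+F(Z(x))$ for one convex function $F$, and the update does not increase this quantity. The term belonging to the pair itself is at most $|\nabla Z(x)|^2$ after the update. Treating the disjoint active pairs in turn, we get $I(Z_{j+1})\le I(Z_j)+\|\nabla Z_j\|_2^2$. As $I(Z_0)=0$, \eqref{diss} yields $I(Z_n)\le CL$.

Let $Z^*$ be the nondecreasing rearrangement of $Z_n$ on $[-R,R]$, and let $Z^*=Z_0$ elsewhere. For $\lambda\in(0,1)$, the subsets $\{Z_n>\lambda\}$ and $\{Z^*>\lambda\}$ of $[-R,R]$ have equal cardinality, and the second is a final segment. Let their symmetric difference have $2k(\lambda)$ points. Then at least $k(\lambda)^2$ pairs $x<y$ in $[-R,R]$ satisfy $Z_n(y)\le\lambda<Z_n(x)$. Consequently
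\[
\int_0^1k(\lambda)^2\,\ud\lambda\le\sum_{-R\le x<y\le R}(Z_n(x)-Z_n(y))_+\le(2R+1)I(Z_n)^{1/2}\le CRL^{1/2},
\]
and
\[
\sum_{|x|\le R}|Z_n(x)-Z^*(x)|=2\int_0^1k(\lambda)\,\ud\lambda\le CR^{1/2}L^{1/4}.
\]
For $R=\lceil L^{5/4}\rceil$, this bound and~\eqref{tail} are both at most $CL^{7/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tv}]
Let $V(n)$ be the supremum of $\|\nabla Z_j\|_1$ over all admissible families and $0\le j\le n$. It is at most $2n+1$, since $\nabla Z_j$ is supported in $[-j,j]$. Writing $f$ as a constant plus a combination of translates of $Z_0$ gives
\begin{equation}\label{V1}
\|\nabla U_{m+j,m}f\|_1\le V(n)\|\nabla f\|_1,\qquad0\le j\le n.
\end{equation}
By Lemma~\ref{nash} and~\eqref{V1}, $\|\nabla p_n\|_1\le Cn^{-1/2}V(n)$. Translation and superposition give
\begin{equation}\label{V2}
\|\nabla U_{m+n,m}f\|_1\le Cn^{-1/2}V(n)\|f\|_1.
\end{equation}
Let $n<j\le2n$ and $m=\lfloor j/2\rfloor$, so that $m$ and $j-m$ lie in $[n/2,n]$. Take $Z^*$ from Lemma~\ref{sort} at time $m$. Since $\|\nabla Z^*\|_1=1$, \eqref{V1} and~\eqref{V2} imply
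\[
\|\nabla Z_j\|_1\le\|\nabla U_{j,m}Z^*\|_1+\|\nabla U_{j,m}(Z_m-Z^*)\|_1\le V(n)\big(1+Cn^{-1/16}\big).
\]
Thus $V(2n)\le(1+Cn^{-1/16})V(n)$. The product $\prod_{i\ge0}(1+C2^{-i/16})$ converges, so $V$ is bounded. Now~\eqref{V1} and~\eqref{V2} are the required estimates.
\end{proof}

We shall use the theorem in dual form.

\begin{cor}\label{dual}
Let $H_0$ be bounded and $H_n=H_{n-1}+\theta_n\nabla\nabla_+H_{n-1}$, for an admissible family. Then
\[
\|H_n\|_\infty+\sqrt n\,\|\nabla_+H_n\|_\infty\le C\|H_0\|_\infty.
\]
\end{cor}
\begin{proof}
If $\nabla f$ has finite support, summation by parts gives $\langle H_n,\nabla f\rangle=\langle H_{n-1},\nabla P_nf\rangle$. Hence $\langle H_n,\nabla f\rangle=\langle H_0,\nabla P_1\cdots P_nf\rangle$. The reversed family is admissible. Apply~\eqref{tv1} to $f=\mathbf 1_{[x,\infty)}$ and~\eqref{tv2} to $f=\mathbf 1_{\{x\}}$.
\end{proof}

\section{Decay estimate}\label{s3}
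Fix a solution of~\eqref{sys}, and write $v(t)=\dot u(\xi,t)$ and $G(t)=g(t,v(t))$. Then $G=\gamma v$ for a Borel function $\gamma\ge0$. It takes values in $[a,b]$ under~\eqref{sector}, and in $[0,2]$ in Theorem~\ref{degenerate}. We keep $\gamma$ fixed and study the linear problem with this gain, allowing complex data. No constant will depend on $\gamma$.

Let $\T=\R/2\Z$, $\alpha=2\xi$ and $\beta=2-2\xi$. Define $w(\cdot,t)$ on $\T$ by $w(\pm x,t)=u'(x,t)\pm\dot u(x,t)$ for $0<x<1$. This identifies $X$ with the functions of mean zero in $L^2(\T)$, and
\[
\E(t)=\tfrac14\|w(\cdot,t)\|^2_{L^2(\T)}.
\]
The wave equation and the boundary conditions say that $\dot w=w'$ on the two arcs of $\T\setminus\{\pm\xi\}$. So there are functions $y_1,y_2$ with
\begin{equation}\label{char}
w(\xi-r,t)=y_1(t-r)\quad(0<r<\alpha),\qquad w(-\xi-r,t)=y_2(t-r)\quad(0<r<\beta).
\end{equation}
The values $y_1(t)$ and $y_1(t-\alpha)$ are $u'(\xi^-,t)\pm v(t)$, while $y_2(t-\beta)$ and $y_2(t)$ are $u'(\xi^+,t)\pm v(t)$. The transmission conditions become
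\begin{equation}\label{force}
\begin{gathered}
y_1(t)=y_2(t-\beta)-G(t),\qquad y_2(t)=y_1(t-\alpha)+G(t),\\
2v(t)+G(t)=y_2(t-\beta)-y_1(t-\alpha).
\end{gathered}
\end{equation}
When $g$ is continuous in $v$, these equations also construct a solution step by step: take for $v(t)$ the least root of the last one. With $\theta=\gamma/(2+\gamma)$, they read
\begin{equation}\label{rec}
\begin{aligned}
y_1(t)&=\theta(t)y_1(t-\alpha)+(1-\theta(t))y_2(t-\beta),\\
y_2(t)&=(1-\theta(t))y_1(t-\alpha)+\theta(t)y_2(t-\beta).
\end{aligned}
\end{equation}
The initial value $w^0$ determines $y_1,y_2$ uniquely through~\eqref{char} and~\eqref{rec}. Write $w(\cdot,t)=S(t)w^0$. The matrix in~\eqref{rec} is doubly stochastic, so $S(t)$ is a linear contraction for the norms of both $L^2(\T)$ and $L^\infty(\T)$.

We now introduce the potential. Set
\begin{align*}
B\vfi(x)&=\vfi(x+\xi)-\vfi(x-\xi),\\
\LL h(t)&=h(t)-h(t-2)+\frac{\gamma(t)}2\big(h(t)-h(t-\alpha)-h(t-\beta)+h(t-2)\big).
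\end{align*}
Rearranging the second definition gives
\begin{equation}\label{heq}
h(t)=h(t-2)+\theta(t)\big(h(t-\alpha)+h(t-\beta)-2h(t-2)\big)+(1-\theta(t))\LL h(t).
\end{equation}
Suppose $w^0=B\vfi$, with $\vfi$ a bounded Borel function on $\T$. Let $h$ be the solution of $\LL h=0$ on $(0,\infty)$ with $h=\vfi$ on $(-2,0]$. Then
\begin{equation}\label{yh}
y_1(t)=h(t-\beta)-h(t),\qquad y_2(t)=h(t)-h(t-\alpha).
\end{equation}
Indeed, the right-hand sides have the correct initial values, and they satisfy~\eqref{rec} by~\eqref{heq} and $\alpha+\beta=2$. If $\vfi^T$ is the $2$-periodic extension of $h|_{(T-2,T]}$, then~\eqref{char} gives
\begin{equation}\label{state}
(S(T)B\vfi)(x)=(B\vfi^T)(x+T).
\end{equation}

\begin{prop}\label{pot}
Assume $a\le\gamma\le b$. There is $C=C(\xi,a,b)$ such that
\begin{equation}\label{key}
\|S(t)B\vfi\|_{L^\infty}\le C(1+t)^{-1/2}\|\vfi\|_{L^\infty},\qquad t\ge0.
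\end{equation}
Moreover, let $h:(-2,\infty)\to\mathbb C$ satisfy $|\LL h|\le\omega$ on $(0,\infty)$, with $\omega$ nonincreasing on $[0,\infty)$. Then for all $T>0$,
\begin{equation}\label{duhamel}
\sup_{(-2,T]}|h|\le C\Big(\sup_{(-2,0]}|h|+\omega(0)+\int_0^T\omega(t)\,\ud t\Big).
\end{equation}
\end{prop}
\begin{proof}
Extend $\gamma$ by $a$ to negative times. Choose an integer $N$ with $2/N\le\min(\alpha,\beta)$ and put $t_n=2n/N$. Fix $t>0$. For $n,x\in\Z$, let $\tau_n(x)$ be the point of $(t_n-2,t_n]$ congruent to $t+x\alpha$ modulo $2$. Put $\theta_n(x)=\theta(\tau_n(x))$ if $\tau_n(x)>t_{n-1}$, and $\theta_n(x)=0$ otherwise.

In the second case $\tau_{n-1}(x)=\tau_n(x)$. In the first case, with $\tau=\tau_n(x)$, the choice of $N$ gives
\[
\tau_{n-1}(x)=\tau-2,\quad\tau_{n-1}(x-1)=\tau_n(x-1)=\tau-\alpha,\quad\tau_{n-1}(x+1)=\tau_n(x+1)=\tau-\beta.
\]
In particular $\theta_n(x\pm1)=0$. For each $x$, the first case occurs once in any $N$ consecutive steps. So the family is admissible, with $\kappa$ depending only on $a$ and $b$.

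By~\eqref{heq}, the functions $H_n(x)=h(\tau_n(x))$ satisfy
\[
H_n=H_{n-1}+\theta_n\nabla\nabla_+H_{n-1}+r_n,\qquad\|r_n\|_\infty\le\omega(t_{n-1}),\qquad n\ge1.
\]
Take $n$ with $t\in(t_{n-1},t_n]$. Then $h(t)$, $h(t-\alpha)$ and $h(t-\beta)$ equal $H_n(0)$, $H_n(-1)$ and $H_n(1)$. For $\omega=0$, Corollary~\ref{dual}, \eqref{yh} and~\eqref{char} give~\eqref{key}. In general, that corollary and Duhamel's formula give
\[
|h(t)|\le C\Big(\|H_0\|_\infty+\sum_{j=0}^{n-1}\omega(t_j)\Big).
\]
The sum is at most $\omega(0)+\frac N2\int_0^t\omega$, which proves~\eqref{duhamel}.
\end{proof}

The arithmetic of $\xi$ enters through the inversion of $B$. Put
\[
e_m(x)=\e^{i\pi mx},\qquad\sigma_m=2|\sin(\pi m\xi)|,\qquad\text{so that}\quad Be_m=2i\sin(\pi m\xi)e_m.
\]
Let $|||\cdot|||$ be the distance to the nearest integer. Then $4|||m\xi|||\le\sigma_m\le2\pi|||m\xi|||$. We use the classical facts~\cite{Ca,K} that $|||q_k\xi|||$ decreases with $k$ and
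\begin{equation}\label{cf}
q_{k+2}\ge2q_k,\qquad\frac1{2q_{k+1}}\le|||q_k\xi|||\le\frac1{q_{k+1}},\qquad|||m\xi|||\ge|||q_k\xi|||\quad(0<m<q_{k+1}).
\end{equation}
Thus, as $m$ runs through $q_k$ consecutive integers, the points $m\xi$ are $1/(2q_k)$-separated modulo $1$. It follows that $\sum_{0<m<q_{k+1}}\sigma_m^{-2}\le Cq_{k+1}^2$. Grouping the integers $q_k\le m<q_{k+1}$, we find
\begin{equation}\label{divisors}
\sum_{0<m<q_K}m^{-2s}\sigma_m^{-2}\le C\sum_{k<K}q_k^{-2s}q_{k+1}^2=CM_K^2.
\end{equation}

We also need a description of $\D(\A^s)$ for integer $s$. In terms of $w$, the operator $\A$ is differentiation on each arc. Hence data lie in $\D(\A^s)$ exactly when $w^0$ is $H^s$ on both arcs and the pairs $(y_1^{(j)},y_2^{(j)})$, $0\le j<s$, defined by $w^0$, satisfy~\eqref{rec} at $t=0$ with $\gamma=1$. The graph norm is equivalent to the piecewise $H^s$ norm.

\begin{lem}\label{split}
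If $\|(u^0,u^1)\|_Y\le1$, then
\begin{equation}\label{fourier}
w^0=\sum_{m\ne0}c_me_m+B\vfi_*,\qquad\sum_{m\neq0}|m|^{2s}|c_m|^2+\|\vfi_*\|^2_{L^\infty}\le C.
\end{equation}
For every $K\ge0$ one can also write $w^0=B\vfi+r$ with $\|\vfi\|_{L^\infty}\le C(1+M_K)$ and $\|r\|_{L^2}\le Cq_K^{-s}$.
\end{lem}
\begin{proof}
For $Y=X_s$, \eqref{fourier} holds with $\vfi_*=0$. Let $Y=\D(\A^s)$. Adding the two equations~\eqref{rec} shows that, for $j<s$, the $j$th derivative of $w^0$ has opposite jumps $J_j$ and $-J_j$ at $\xi$ and $-\xi$. Also $|J_j|\le C$. By Hermite interpolation, choose $\vfi_*$ polynomial on $(0,2)$, depending linearly on the $J_j$, so that the $j$th derivative of its periodic extension jumps by $-J_j$ at $0$. Then $B\vfi_*$ has the same jumps as $w^0$ up to order $s-1$. So $w^0-B\vfi_*$ has mean zero and is bounded in $H^s(\T)$, which is~\eqref{fourier}.

For the last assertion take
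\[
\vfi=\vfi_*+\sum_{0<|m|<q_K}\frac{c_m}{2i\sin(\pi m\xi)}e_m,\qquad r=\sum_{|m|\ge q_K}c_me_m,
\]
and use the Cauchy--Schwarz inequality with~\eqref{divisors}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, i) and ii)]
The problem with gain $\gamma$ is linear, so we may normalize the data in $Y$. Let $K$ be defined by $q_K^2\le t<q_{K+1}^2$. By~\eqref{psi} and~\eqref{cf},
\begin{equation}\label{psiK}
\psi_s(t)\asymp M_K^2/t+q_K^{-2s},\qquad\psi_s(t)\ge1/t.
\end{equation}
Lemma~\ref{split}, \eqref{key} and the $L^2$ contraction property give
\[
\|S(t)w^0\|_{L^2}\le C(1+M_K)t^{-1/2}+Cq_K^{-s}.
\]
This proves i).

By~\eqref{key} and the $L^\infty$ contraction property, $\|S(t)e_m\|^2_{L^\infty}\le C\min(1,t^{-1}\sigma_m^{-2})$. With~\eqref{fourier} and Cauchy--Schwarz, this gives
\[
\|S(t)w^0\|_{L^\infty}^2\le\frac Ct+C\sum_{m\ge1}m^{-2s}\min\Big(1,\frac1{t\sigma_m^2}\Big).
\]
The terms with $m<q_K$ contribute at most $CM_K^2/t$. On each block $jq_K\le m<(j+1)q_K$, the separation of the points $m\xi$ gives
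\[
\sum_m\min\Big(1,\frac1{t\sigma_m^2}\Big)\le2+\frac{Cq_K^2}t\sum_{i\ge1}i^{-2}\le C.
\]
So the other terms contribute at most $C\sum_{j\ge1}(jq_K)^{-2s}$, which is at most $Cq_K^{-2s}$ for $s>1/2$. This proves ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{degenerate}]
Here $0\le\theta\le1/2$. When $\LL h=0$, \eqref{heq} expresses $h(t)$ as a convex combination of earlier values, so $\|\vfi^T\|_{L^\infty}\le\|\vfi\|_{L^\infty}$. Fix $K\ge1$ and note that $M_K\ge1$. By Lemma~\ref{split} and~\eqref{state}, for every $T\ge0$ the function $W(x)=w(x-T,T)$ can be written as
\[
W=B\vfi^T+r^T,\qquad\|\vfi^T\|_{L^\infty}\le CM_K,\qquad\|r^T\|_{L^2}\le\delta:=Cq_K^{-s}.
\]
Since $B$ is antisymmetric, $\|W\|_{L^2}^2\le CM_K\|BW\|_{L^1}+\delta\|W\|_{L^2}$. Hence
\begin{equation}\label{nashW}
\E(T)-\delta^2/4\le CM_K\|BW\|_{L^1}.
\end{equation}

The undamped solution with the same state at time $T$ is $W(x+t)$. For it, $y_2(t-\beta)-y_1(t-\alpha)$ equals $BW(t)$. By~\eqref{force}, the functions $y_1,y_2$ of the two solutions differ in $L^1(T,T+2)$ by at most $C\|G\|_{L^1(T,T+2)}$. The last equation of~\eqref{force} and $|G|\le2|v|$ then give $\|BW\|_{L^1}\le C\|v\|_{L^1(T,T+2)}$.

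Let $d=\E(T)-\E(T+2)=\int_T^{T+2}Gv\,\ud t$, so that $d\le C$. Separating $|v|\le1$ from $|v|>1$ and using H\"older's inequality, we get
\[
\|v\|_{L^1(T,T+2)}\le C(d^{1/(p+1)}+d)\le Cd^{1/(p+1)}.
\]
By~\eqref{nashW}, the nonincreasing sequence $z_j=\E(2j)-\delta^2/4$ satisfies $z_j\le CM_K(z_j-z_{j+1})^{1/(p+1)}$. As long as $z_{j+1}>0$, it follows that
\[
z_{j+1}^{-p}-z_j^{-p}\ge pz_j^{-p-1}(z_j-z_{j+1})\ge cM_K^{-p-1}.
\]
Thus $z_j\le C(M_K^{p+1}/j)^{1/p}$ for all $j\ge1$. The first assertion follows because $\E$ is nonincreasing.

If $\xi\in\M$, then $\ln q_{k+1}=O(q_k)$ by Lemma~\ref{Mlem}. For large $t$, choose $K$ with $q_K\le t^{1/(2p+2)}<q_{K+1}$. Then $q_K\ge c\ln t$ and $M_K\le Cq_K$, so $\E(t)\le C(\ln t)^{-2s}+Ct^{-1/(2p)}$.
\end{proof}

\section{Lower estimate}\label{s4}
This section proves Theorem~\ref{main} iii). Under a constant gain, the mode $q_k$ disappears on the time scale $q_{k+1}^2$. By modulating the gain on that scale, we transfer a fixed fraction of its potential to a mode that survives until time $T$. The contributions from different scales add up.

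Put $\gamma_0=(a+b)/2$ and $\lambda_m=\gamma_0\sigma_m^2/4$, and write a gain with values in $[a,b]$ as $\gamma=\gamma_0(1+\eta)$. For $h(t)=\e^{-\lambda t}e_m(t)$ we have
\[
\LL h=\Big(1-\e^{2\lambda}+\frac\gamma2\big(1-\e^{\alpha\lambda-2i\pi m\xi}\big)\big(1-\e^{\beta\lambda+2i\pi m\xi}\big)\Big)h.
\]
Hence, uniformly in $m\in\Z$ and $0\le\lambda\le4\gamma_0$,
\begin{equation}\label{symbol}
\LL(\e^{-\lambda t}e_m)=\big(2(1+\eta)\lambda_m-2\lambda+O(\lambda\sigma_m+\lambda^2)\big)\e^{-\lambda t}e_m.
\end{equation}

We first choose initial potentials. If $Y=X_s$, let $\vfi_q=e_q$ for $q\ge1$. If $Y=\D(\A^s)$, let $\vfi_q$ be the periodic extension from $(-2,0]$ of $(1-\sigma_q^2\chi/3)e_q$. Here $\chi:[-2,0]\to[0,1]$ is a fixed smooth function, equal to $1$ near $0$ and to $0$ near $-2$, $-\alpha$ and $-\beta$. In this case every derivative $f$ of $\vfi_q|_{(-2,0)}$, of order $j\ge0$, satisfies
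\[
3f(0^-)-f(-\alpha)-f(-\beta)-f(-2^+)=0.
\]
This is the equation $\LL f(0)=0$ for $\gamma=1$. By~\eqref{yh}, it gives the compatibility conditions for $\D(\A^s)$.

In both cases $|\vfi_q-e_q|\le\sigma_q^2$. For a finite sum $\vfi=\sum_qd_q\operatorname{Im}\vfi_q$ with real $d_q$, the data corresponding to $w^0=B\vfi$ are real and lie in $Y$. By orthogonality, and since multiplication by $\chi$ is bounded on $H^s(-2,0)$,
\begin{equation}\label{norm}
\|(u^0,u^1)\|_Y^2\le C\sum_qq^{2s}\sigma_q^2d_q^2.
\end{equation}
Let $h_q$ solve $\LL h_q=0$ with initial value $\vfi_q$. Since $\LL$ is real, the potential issued from $\vfi$ is $h=\sum_qd_q\operatorname{Im}h_q$. For $n\ge1$ and $A\in\R$ we have the implication
\begin{equation}\label{read}
\sup_{t\in(T-2,T]}|h(t)-A\sin(\pi nt)|\le\frac{|A|}4\quad\Longrightarrow\quad\E(T)\ge\frac{\sigma_n^2A^2}{16}.
\end{equation}
Indeed, the Fourier coefficients of $\vfi^T$ of indices $\pm n$ then have modulus at least $|A|/4$, and we apply~\eqref{state} and Parseval's identity.

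\begin{lem}\label{transfer}
There is $C_*=C_*(\xi,a,b)$ such that the following hold for $T>0$ and integers $q,n\ge1$.
\begin{itemize}
\item[i)] If $\eta=0$, then $|h_q-\e^{-\lambda_qT}e_q|\le C_*\sigma_q$ on $(T-2,T]$.
\item[ii)] Let $0<\eps\le(b-a)/(4\gamma_0)$, and assume
\[
\sigma_q\le\eps^2,\qquad T\lambda_q\ge1/\eps,\qquad T\lambda_n\le\eps.
\]
Suppose $|\eta|\le2\eps$ everywhere, and $\eta(t)=2\eps\cos(\pi(q-n)t)$ on $I_q=[\eps/\lambda_q,1/(\eps\lambda_q)]$. Then $|h_q+\eps e_n|\le C_*\eps^2$ on $(T-2,T]$.
\end{itemize}
\end{lem}
\begin{proof}
Write $\lambda=\lambda_q$. No constant in this proof depends on $\eps$.

For i), take $\tilde h=\e^{-\lambda t}e_q$. By~\eqref{symbol}, $|\LL\tilde h|\le C\sigma_q\lambda\e^{-\lambda t}$. Also $|\tilde h-h_q|\le C\sigma_q^2$ on $(-2,0]$. So~\eqref{duhamel} gives $|\tilde h-h_q|\le C\sigma_q$ on $(-2,T]$. Finally $|\e^{-\lambda t}-\e^{-\lambda T}|\le C\lambda$ on $(T-2,T]$.

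For ii), put $m=2q-n$. The hypotheses give $\sigma_n\le\eps\sigma_q$. Since $|\sigma_m-\sigma_{2q}|\le\sigma_n$ and $\sigma_{2q}=\sigma_q(4-\sigma_q^2)^{1/2}$, we have $\lambda_m=(4+O(\eps))\lambda$. Take
\[
\tilde h=\e^{-\lambda t}e_q+\eps(\e^{-\lambda t}-1)e_n+\frac\eps3(\e^{-4\lambda t}-\e^{-\lambda t})e_m.
\]
Applying~\eqref{symbol} to each of its five terms gives, for $t>0$,
\[
\LL\tilde h=2\lambda\e^{-\lambda t}(\eta e_q-\eps e_n-\eps e_m)+O(\eps^2\lambda\e^{-\lambda t}+\eps\lambda_n).
\]
The factor $\eta e_q-\eps e_n-\eps e_m$ vanishes on $I_q$ and has modulus at most $4\eps$ elsewhere. To the right of $I_q$ we have $\e^{-\lambda t/2}\le2\eps$. Therefore $|\LL\tilde h|\le\omega$ for the nonincreasing function
\[
\omega(t)=C\big(\eps\lambda\mathbf 1_{[0,\eps/\lambda]}(t)+\eps^2\lambda\e^{-\lambda t/2}+\eps\lambda_n\big).
\]
It satisfies $\omega(0)+\int_0^T\omega\le C\eps^2$. On $(-2,0]$ we have $|\tilde h-h_q|\le C\sigma_q^2\le C\eps^2$. So~\eqref{duhamel} gives $|\tilde h-h_q|\le C\eps^2$ on $(-2,T]$. On $(T-2,T]$, finally, $|\tilde h+\eps e_n|\le C\e^{-1/\eps}\le C\eps^2$.
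\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} iii)]
The energy is nonincreasing, and $\psi_s$ is bounded and positive. So it suffices to treat large $T$. Fix $\eps\le(b-a)/(4\gamma_0)$ with $0<C_*\eps\le1/4$. From now on constants may depend on $\eps$.

Let $k_0$ be the first index with $\sigma_{q_k}\le\eps^2$, and let $k_1$ be the first index with $T\lambda_{q_k}<1/\eps$. For large $T$ we have $k_1>k_0$. By~\eqref{cf},
\begin{equation}\label{two}
\psi_s(T)\le\frac1T\sum_{k<k_1}q_k^{-2s}q_{k+1}^2+Cq_{k_1}^{-2s}.
\end{equation}
It is enough to attain each of these two terms up to a constant.

For the second term take $\eta=0$, $q=q_{k_1}$ and $\vfi=\operatorname{Im}\vfi_q$. Then $\e^{-\lambda_qT}\ge\e^{-1/\eps}$ and $\sigma_q\le CT^{-1/2}$. For large $T$, Lemma~\ref{transfer} i), \eqref{read} and~\eqref{norm} give
\[
\E(T)\ge c\sigma_q^2\ge cq_{k_1}^{-2s}\|(u^0,u^1)\|_Y^2.
\]

For the first term, choose $n\ge1$ with $\eps/2\le T\lambda_n\le\eps$. This is possible for large $T$ because $\xi$ is irrational, so that the $\lambda_n$ are dense in $[0,\gamma_0]$. By~\eqref{cf} there is $\ell=\ell(\eps)$ with $\lambda_{q_{k+\ell}}<\eps^2\lambda_{q_k}$ for all $k$. The intervals $I_{q_k}$ with $k$ in one residue class modulo $\ell$ are then disjoint.

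Put $d_k=q_k^{-2s}\sigma_{q_k}^{-2}\asymp q_k^{-2s}q_{k+1}^2$. Let $J$ be the intersection of $[k_0,k_1)$ with a residue class, chosen so that
\[
\Sigma:=\sum_{k\in J}d_k\ge\frac1\ell\sum_{k_0\le k<k_1}d_k\ge c\sum_{k<k_1}q_k^{-2s}q_{k+1}^2.
\]
The last inequality holds because $k_0$ does not depend on $T$. Take smooth functions $\chi_k:\R\to[0,1]$, $k\in J$, with disjoint supports and $\chi_k=1$ on $I_{q_k}$. Define
\[
\gamma(t)=\gamma_0\Big(1+2\eps\sum_{k\in J}\chi_k(t)\cos(\pi(q_k-n)t)\Big),\qquad\vfi=\sum_{k\in J}d_k\operatorname{Im}\vfi_{q_k}.
\]
This gain is smooth and takes values in $[a,b]$. It satisfies the hypotheses of Lemma~\ref{transfer} ii) for all $q_k$, $k\in J$, simultaneously. By linearity,
\[
|h(t)+\eps\Sigma\sin(\pi nt)|\le C_*\eps^2\Sigma\le\eps\Sigma/4\qquad\text{on }(T-2,T].
\]
Now~\eqref{read} gives $\E(T)\ge c\Sigma^2/T$, while~\eqref{norm} gives $\|(u^0,u^1)\|_Y^2\le C\Sigma$. Hence
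\[
\E(T)\ge\frac{c\,\Sigma}T\|(u^0,u^1)\|_Y^2,
\]
which accounts for the first term of~\eqref{two}.
\end{proof}

\appendix
\section{Appendix}
We first express condition~\eqref{M} in terms of continued fractions, and then evaluate the rate~\eqref{psi}.

\begin{lem}\label{Mlem}
An irrational $\xi\in(0,1)$ belongs to $\M$ if and only if $\ln q_{k+1}=O(q_k)$.
\end{lem}
\begin{proof}
Taking $\mu=\pi q_k$ in~\eqref{M} and using~\eqref{cf} gives $(\pi/q_{k+1})^4\ge K_2\e^{-K_1\pi q_k}$ for large $k$. Thus $\ln q_{k+1}=O(q_k)$.

Conversely, this bound and~\eqref{cf} give $|\sin(\pi m\xi)|\ge\e^{-Cm}$ for all $m\ge1$. Let $m\pi$ be a multiple of $\pi$ nearest to $\mu$. The function $\mu\mapsto\sin(\xi\mu)\sin((1-\xi)\mu)$ is $1$-Lipschitz, so
\[
\sin^2(\pi m\xi)\le|\sin(\xi\mu)\sin((1-\xi)\mu)|+\frac\pi2|\sin\mu|.
\]
Squaring gives~\eqref{M}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
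By Theorem~\ref{main} we may replace $\Psi$ by $\psi_s$.

i) We have $\psi_s(q_{k+1}^2)\ge q_k^{-2s}$, so the logarithmic bound forces $\ln q_{k+1}=O(q_k)$. Assume conversely that $\ln q_{k+1}=O(q_k)$. The terms of~\eqref{psi} with $q_{k+1}\le t^{1/4}$ add up to $O(t^{-1/2})$. The other terms have $q_k\ge c\ln t$, and by~\eqref{cf} they add up to $O((\ln t)^{-2s})$. Lemma~\ref{Mlem} completes the proof.

ii) Here $q_{k+1}\asymp q_k$. In~\eqref{psiK} we therefore have $q_K\asymp\sqrt t$, $K\asymp\ln t$ and $M_K^2\asymp\sum_{k<K}q_k^{2-2s}$. This sum has order $t^{1-s}$, $\ln t$ or $1$ according as $s<1$, $s=1$ or $s>1$.

iii) As $t\to\infty$, the function $t\psi_s(t)\ge1$ increases to $\sum_kq_k^{-2s}q_{k+1}^2$. This proves the first two assertions. Let $1<\nu<s$. The bound $\inf_{m\ge1}m^\nu|||m\xi|||>0$ holds for almost every $\xi$ by Khinchin's theorem~\cite[Theorem 32]{K}, and for every algebraic irrational by Roth's theorem~\cite{Ro}. By~\eqref{cf} it implies $q_{k+1}\le Cq_k^\nu$, so the series converges.
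\end{proof}

\end{document}
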